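\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rinf}{\overline{\mathbb{R}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\env}{\varphi_\gamma^p}
\newcommand{\norm}[1]{\lVert #1\rVert}
\setlist[enumerate]{label=\textup{(\textbf{\alph*})}}

\title{On a short proof of the weak smoothness of\\ the high-order forward-backward envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
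\maketitle

\begin{abstract}
Let $f$ have a $\nu$-H\"older continuous gradient and let $p=1+\nu$. Kabgani and Ahookhosh proved that, near a $p$-calm point of $f+g$ at which $g$ is prox-regular, the high-order forward-backward splitting mapping (HiFBS) is single-valued and H\"older continuous of order $\nu/2$. When $\nabla^2f$ is $\mu$-H\"older continuous, they deduced that the associated envelope (HiFBE) has a H\"older continuous gradient of order $\min\{\mu,\nu^2/2\}$. We (i) give a short, self-contained proof of this theorem under the same hypotheses, based on one application of the arithmetic-geometric mean inequality; (ii) obtain from the same proof the better orders $\nu$ and $\min\{\mu,\nu\}$; and (iii) show that these orders are optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}

An \emph{envelope} turns a nonsmooth minimization problem into one to which gradient methods apply, provided that the envelope is smooth enough. The model case is the \emph{Moreau envelope} \cite{Moreau}, whose gradient is Lipschitz continuous when the objective is convex. Poliquin and Rockafellar \cite{PR} proved a local version of this property for prox-regular functions. For a composite objective $\varphi=f+g$ with $\nabla f$ Lipschitz continuous, the corresponding object is the \emph{forward-backward envelope} of Patrinos and Bemporad \cite{PB}, whose differentiability in nonconvex settings is studied in \cite{STP,TSP}.

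If $\nabla f$ is only $\nu$-H\"older continuous, the linearization error of $f$ has order $p=1+\nu$, and it is natural to regularize with the same power. This leads to the \emph{high-order forward-backward envelope} (HiFBE) of Kabgani and Ahookhosh \cite{KAmm},
\[
\env(x)=\inf_{y\in\R^n}\Big\{f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{p\gamma}\norm{x-y}^p\Big\},
\]
and to its solution map, the \emph{high-order forward-backward splitting mapping} (HiFBS). The main result of their paper \cite{KA}, stated there as Theorems~30 and~31, concerns a $p$-calm point $\bar x$ of $\varphi$ at which $g$ is prox-regular for $-\nabla f(\bar x)$. For every small $\gamma>0$, it gives three conclusions on a neighborhood of $\bar x$. First, HiFBS is single-valued and $\nu/2$-H\"older continuous. Second, HiFBE is $\mathcal C^1$ if $f$ is $\mathcal C^2$ near $\bar x$. Third, $\nabla\env$ is $\min\{\mu,\nu^2/2\}$-H\"older continuous if $\nabla^2f$ is $\mu$-H\"older continuous near $\bar x$.

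The obstacle for $p<2$ is that the gradient $J(u)=\norm{u}^{p-2}u$ of $\frac1p\norm{u}^p$ is nonlinear and is not Lipschitz continuous at the origin. The proof in \cite{KA}, which is the only one we know, controls $J$ by two separate results. One is a strong monotonicity estimate, derived in \cite[Lemma~2]{KAhome} from the Banach space inequalities of Xu and Roach \cite{XR}. The other is a H\"older estimate of Rodomanov and Nesterov \cite{RN}. That proof also draws on the existence theory for HiFBS in \cite{KAmm}.

The closest later work is by Kabgani, Zamani, and Ahookhosh \cite[Theorems~8 and~9]{KZA}, who treat $f=0$ and convex $g$. They show that the solution map is Lipschitz continuous and, for $p\le2$, that the gradient of the envelope is $(p-1)$-H\"older continuous. Their argument cancels a common weight $\max\{\norm u,\norm v\}^{p-2}$ between a lower and an upper Xu--Roach estimate for $J(u)-J(v)$. The relation between differentiability of an envelope and uniqueness of minimizers has also been studied for tensor models \cite{KAtensor} and Bregman models \cite{KAbreg}.

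We use the same weight as \cite{KZA}, but we compare vectors instead of estimating an inner product and a norm separately. After division by the weight, $J(u)-J(v)$ \emph{equals $u-v$ up to a relative error of at most $1-\nu$}. Because this error is less than one, the classical computation for $p=2$ goes through for every $p\in(1,2]$.

\subsection{Contribution}

\begin{description}[leftmargin=0pt]
\item[(i) A short proof of differentiability and weak smoothness.]
Theorems~\ref{th:T} and~\ref{th:main} below contain \cite[Theorems~30 and~31]{KA}, under the same hypotheses and for a range of $\gamma$ at least as large. The plan is the one of \cite{PR} and \cite{KA}: locate the minimizers, compare two of them, and differentiate. We simplify the first two steps. One comparison of function values gives both the existence and the location of the minimizers, and one vector inequality gives every property of $J$ that is needed. Only elementary calculus and the attainment of minima on compact sets are taken for granted. The same tools recover the characterization of differentiability in \cite[Theorem~28]{KA}.

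\item[(ii) Optimal H\"older orders.]
With no extra work, the proof shows that HiFBS is $\nu$-H\"older continuous, that it is Lipschitz continuous when $f$ is $\mathcal C^2$, and that $\nabla\env$ is $\min\{\mu,\nu\}$-H\"older continuous. Example~\ref{ex:sharp} shows that neither H\"older order can be raised.
\end{description}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation and proves the vector inequality. Section~\ref{sec:hifbe} locates HiFBS near a calm point. Section~\ref{sec:diff} completes the proof of the main theorem, and then adds a converse and the examples. Section~\ref{sec:concl} contains closing comments.

\section{Preliminaries and notation}\label{sec:prelim}

We work in $\R^n$ with the Euclidean norm, write $\B(x;r)$ for an open ball, and put $\Rinf:=\R\cup\{+\infty\}$. A function with values in $\Rinf$ is \emph{proper} if it is finite somewhere, and \emph{lsc} stands for lower semicontinuous. A map $F$ is \emph{$\alpha$-H\"older continuous} on a set if $\norm{F(x)-F(x')}\le c\norm{x-x'}^\alpha$ there for some constant $c$. On a bounded set, this implies the same property for every smaller positive order.

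We fix $\nu\in(0,1]$ and $p:=1+\nu$ once and for all. The gradient of $\frac1p\norm{\cdot}^p$ is
\[
J(u):=\norm u^{\nu-1}u\quad(u\ne0),\qquad J(0):=0.
\]

\begin{lemma}[Rescaling inequality]\label{lem:J}
Let $u,v\in\R^n$ and $\theta:=\max\{\norm u,\norm v\}^{1-\nu}$, where $0^0:=1$. Then
\begin{equation}\label{eq:J}
\big\lVert\theta\big(J(u)-J(v)\big)-(u-v)\big\rVert\le(1-\nu)\norm{u-v}.
\end{equation}
In particular, $\norm{J(u)-J(v)}\le4\norm{u-v}^\nu$.
\end{lemma}

\begin{proof}
The case $u=v=0$ is trivial, so by symmetry let $\norm u\le\norm v$ and $v\neq0$. Then $\theta J(v)=v$, and $\theta J(u)-u$ is a nonnegative multiple of $u$. By the weighted arithmetic-geometric mean inequality, the left side of \eqref{eq:J} is
\[
\norm v^{1-\nu}\norm u^\nu-\norm u\le(1-\nu)\big(\norm v-\norm u\big)\le(1-\nu)\norm{u-v}.
\]
Since $\norm{u-v}\le2\norm v$, it follows that $\theta\norm{J(u)-J(v)}\le2\norm{u-v}\le4\theta\norm{u-v}^\nu$.
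\end{proof}

The consequence $\theta\norm{J(u)-J(v)}\le(2-\nu)\norm{u-v}$ is Maligranda's bound for the $\nu$-angular distance \cite{Mal}. Inequality \eqref{eq:J} is the usual splitting behind that bound, stopped before the triangle inequality is applied, and we claim no novelty for it. What matters here is that it retains the direction of $J(u)-J(v)$.

We write $f\in\mathcal C^{1,\nu}_{L_\nu}(\R^n)$ if $f:\R^n\to\R$ is differentiable and $\norm{\nabla f(x)-\nabla f(y)}\le L_\nu\norm{x-y}^\nu$ for all $x,y$. The following standard bound (see, e.g., \cite{Nes}) results from integrating $\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle$ over $t\in[0,1]$.

\begin{fact}[Linearization error]\label{fact:desc}
If $f\in\mathcal C^{1,\nu}_{L_\nu}(\R^n)$, then
\[
\big|f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big|\le\frac{L_\nu}{p}\norm{x-y}^p,\qquad\forall x,y\in\R^n.
\]
\end{fact}

Let $g:\R^n\to\Rinf$ be finite at $y$. A vector $\zeta$ is a \emph{regular subgradient} of $g$ at $y$ if $g(y')\ge g(y)+\langle\zeta,y'-y\rangle+o(\norm{y'-y})$. The \emph{limiting subdifferential} $\partial g(y)$ consists of the limits of regular subgradients at points $y^k\to y$ with $g(y^k)\to g(y)$; see \cite{RW}. If $y$ minimizes $q+g$ and $q$ is differentiable, these definitions immediately give \emph{Fermat's rule} $-\nabla q(y)\in\partial g(y)$.

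\begin{definition}[Prox-regularity \cite{PR}]\label{def:pr}
A proper lsc function $g$ is \emph{prox-regular} at $\bar x$ for $\bar\zeta\in\partial g(\bar x)$, with constants $\varepsilon,\rho>0$, if
\begin{equation}\label{eq:pr}
g(y')\ge g(y)+\langle\zeta,y'-y\rangle-\frac\rho2\norm{y'-y}^2
\end{equation}
for all $y,y'\in\B(\bar x;\varepsilon)$ with $|g(y)-g(\bar x)|<\varepsilon$ and all $\zeta\in\partial g(y)\cap\B(\bar\zeta;\varepsilon)$.
\end{definition}

\section{The high-order forward-backward mapping near a calm point}\label{sec:hifbe}

This section shows that HiFBS has nonempty values and stays close to a calm point. The next assumption is in force for the rest of the paper.

\begin{assumption}[Composite structure]\label{ass:fg}
We have $\varphi=f+g$, where $f\in\mathcal C^{1,\nu}_{L_\nu}(\R^n)$ and $g:\R^n\to\Rinf$ is proper and lsc.
\end{assumption}

\begin{definition}[HiFBS and HiFBE \cite{KAmm}]
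For $\gamma>0$, put
\[
h(x,y):=f(x)+\langle\nabla f(x),y-x\rangle+\frac1{p\gamma}\norm{x-y}^p,\qquad\Psi(x,y):=h(x,y)+g(y).
\]
HiFBS and HiFBE are, respectively,
\[
T(x):=\operatorname*{arg\,min}_{y\in\R^n}\Psi(x,y),\qquad\env(x):=\inf_{y\in\R^n}\Psi(x,y).
\]
\end{definition}

The mapping $T$ is denoted by $\boldsymbol T^p_{\gamma\varphi}$ in \cite{KA}. With $a:=(\gamma^{-1}-L_\nu)/p$ and $b:=(\gamma^{-1}+L_\nu)/p$, Fact~\ref{fact:desc} gives
\begin{equation}\label{eq:sandwich}
\varphi(y)+a\norm{x-y}^p\le\Psi(x,y)\le\varphi(y)+b\norm{x-y}^p,\qquad\forall x,y\in\R^n.
\end{equation}

\begin{definition}[$p$-calmness \cite{KAhome}]
A point $\bar x$ with $\varphi(\bar x)<+\infty$ is a \emph{$p$-calm point} of $\varphi$ with constant $M>0$ if $\varphi(y)+M\norm{y-\bar x}^p>\varphi(\bar x)$ for every $y\ne\bar x$.
\end{definition}

As in \cite{KA}, we translate so that $\bar x=0$ and $\varphi(0)=0$.

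\begin{lemma}[Existence and location of minimizers]\label{lem:loc}
Let $0$ be a $p$-calm point of $\varphi$ with constant $M$, let $\varphi(0)=0$, and let $0<\gamma<(pM+L_\nu)^{-1}$. Then $T(x)\ne\emptyset$ for every $x\in\R^n$, and there is $C>0$ such that
\[
\norm y\le C\norm x\quad\text{and}\quad-M\norm y^p\le\varphi(y)\le b\norm x^p,\qquad\forall x\in\R^n,\ y\in T(x).
\]
\end{lemma}

\begin{proof}
The bound on $\gamma$ says that $a>M$. Let $y$ satisfy $\Psi(x,y)\le\Psi(x,0)$. Calmness and \eqref{eq:sandwich} give
\[
-M\norm y^p\le\varphi(y)\le b\norm x^p-a\norm{x-y}^p.
\]
This contains the bounds on $\varphi(y)$. Comparing the outer terms and using the subadditivity of $t\mapsto t^{1/p}$, we get
\[
a^{1/p}\big(\norm y-\norm x\big)\le a^{1/p}\norm{x-y}\le b^{1/p}\norm x+M^{1/p}\norm y.
\]
Hence $\norm y\le C\norm x$ with $C:=(a^{1/p}+b^{1/p})/(a^{1/p}-M^{1/p})$. In particular, the lsc function $\Psi(x,\cdot)$ has a nonempty compact sublevel set. It therefore attains its minimum, and all minimizers lie in that set.
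\end{proof}

\section{Differentiability and weak smoothness}\label{sec:diff}

We first compare two minimizers and then differentiate the envelope. The hypotheses are those of \cite[Assumption~29]{KA}.

\begin{assumption}[Reference point]\label{ass:ref}
The origin is a $p$-calm point of $\varphi$ with constant $M$, and $\varphi(0)=0$. The function $g$ is prox-regular at $0$ for $-\nabla f(0)\in\partial g(0)$, with constants $\varepsilon$ and $\rho$.
\end{assumption}

Under this assumption, set
\begin{equation}\label{eq:gbar}
\bar\gamma:=\begin{cases}(pM+L_\nu)^{-1},&\nu<1,\\[2pt]\min\{(pM+L_\nu)^{-1},\rho^{-1}\},&\nu=1.\end{cases}
\end{equation}

\begin{theorem}[Single-valuedness and H\"older continuity of HiFBS]\label{th:T}
Suppose that Assumptions~\ref{ass:fg} and~\ref{ass:ref} hold. For every $\gamma\in(0,\bar\gamma)$, there are $r,\sigma>0$ such that $T$ is single-valued on $\B(0;r)$ and
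\begin{equation}\label{eq:T}
\sigma\norm{T(x_1)-T(x_2)}\le2\norm{x_1-x_2}+\gamma\norm{\nabla f(x_1)-\nabla f(x_2)},\qquad\forall x_1,x_2\in\B(0;r).
\end{equation}
In particular, $T$ is $\nu$-H\"older continuous on $\B(0;r)$.
\end{theorem}

\begin{proof}
For $y\in T(x)$, Fermat's rule gives
\[
\zeta:=\gamma^{-1}J(x-y)-\nabla f(x)\in\partial g(y).
\]
By Lemma~\ref{lem:loc} and the identity $g=\varphi-f$, the triple $(y,g(y),\zeta)$ tends to $(0,g(0),-\nabla f(0))$ as $x\to0$, uniformly over $y\in T(x)$. Choose $r>0$ such that each of the three components is at distance less than $\varepsilon$ from its limit whenever $\norm x<r$, and such that
\[
\bar\theta:=\big((1+C)r\big)^{1-\nu}\le1,\qquad\sigma:=\nu-\gamma\rho\bar\theta>0.
\]
For $\nu<1$, these two conditions hold for all small $r$. For $\nu=1$, they hold because $\bar\theta=1$ and $\gamma\rho<1$.

Take $x_i\in\B(0;r)$ and $y_i\in T(x_i)$, with the subgradients $\zeta_i$ defined above, for $i=1,2$. Write $\Delta x:=x_1-x_2$, $\Delta y:=y_1-y_2$, and $w:=\nabla f(x_1)-\nabla f(x_2)$. Adding \eqref{eq:pr} for $(y,y')=(y_1,y_2)$ and for $(y,y')=(y_2,y_1)$ yields
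\begin{equation}\label{eq:hypo}
-\rho\norm{\Delta y}^2\le\langle\zeta_1-\zeta_2,\Delta y\rangle.
\end{equation}
Apply Lemma~\ref{lem:J} to $u=x_1-y_1$ and $v=x_2-y_2$. Both have norm at most $(1+C)r$, so $0\le\theta\le\bar\theta$, and
\[
\gamma\theta(\zeta_1-\zeta_2)=\Delta x-\Delta y+e-\gamma\theta w\qquad\text{with}\qquad\norm e\le(1-\nu)\big(\norm{\Delta x}+\norm{\Delta y}\big).
\]
Multiply \eqref{eq:hypo} by $\gamma\theta$, substitute this expression, and use the Cauchy--Schwarz inequality:
\[
-\gamma\rho\bar\theta\norm{\Delta y}^2\le\big(2\norm{\Delta x}+\gamma\norm w\big)\norm{\Delta y}-\nu\norm{\Delta y}^2.
\]
Thus $\sigma\norm{\Delta y}\le2\norm{\Delta x}+\gamma\norm w$. The choice $x_1=x_2$ shows that $T$ is single-valued, and the general case is \eqref{eq:T}. The last assertion follows from $\norm w\le L_\nu\norm{\Delta x}^\nu$.
\end{proof}

On any open set where $f$ is $\mathcal C^2$, the function $h(\cdot,y)$ has the gradient
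\[
G(x,y):=\gamma^{-1}J(x-y)-\nabla^2f(x)(x-y),
\]
which is jointly continuous in $(x,y)$. The next step is the classical argument for value functions going back to Danskin \cite{Dan}. It is also the one used in \cite[Theorem~28(b)]{KA}.

\begin{lemma}[Gradient of HiFBE]\label{lem:grad}
Let $\gamma>0$, and let $V$ be an open ball on which $f$ is $\mathcal C^2$ and $T$ is single-valued and continuous. Then $\env\in\mathcal C^1(V)$, and $\nabla\env(x)=G(x,T(x))$ for $x\in V$.
\end{lemma}

\begin{proof}
For $x,x'\in V$, the minimality of $T(x)$ and $T(x')$ gives
\[
h(x',T(x'))-h(x,T(x'))\le\env(x')-\env(x)\le h(x',T(x))-h(x,T(x)).
\]
By the mean value theorem, each outer expression equals $\langle G(z,y),x'-x\rangle$ for some $z\in[x,x']$ and $y\in\{T(x),T(x')\}$. As $x'\to x$, both are therefore $\langle G(x,T(x)),x'-x\rangle+o(\norm{x'-x})$. This proves the formula, whose right side is continuous.
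\end{proof}

\begin{theorem}[Weak smoothness of HiFBE]\label{th:main}
Suppose that Assumptions~\ref{ass:fg} and~\ref{ass:ref} hold and that $f\in\mathcal C^2(U)$ for an open neighborhood $U$ of $0$. For every $\gamma\in(0,\bar\gamma)$, there is $r>0$ with the following properties.
\begin{enumerate}
\item The mapping $T$ is single-valued and Lipschitz continuous on $\B(0;r)$, and $\env\in\mathcal C^1(\B(0;r))$.
\item If $\nabla^2f$ is $\mu$-H\"older continuous on $U$ with $\mu\in(0,1]$, then $\nabla\env$ is $\min\{\mu,\nu\}$-H\"older continuous on $\B(0;r)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(\textbf a) Shrink the radius from Theorem~\ref{th:T} until the closure of $\B(0;r)$ lies in $U$. On this ball $\nabla^2f$ is bounded, so $\nabla f$ is Lipschitz continuous. By \eqref{eq:T}, so is $T$, and Lemma~\ref{lem:grad} applies.

(\textbf b) The residual $R(x):=x-T(x)$ is bounded and Lipschitz continuous on $\B(0;r)$, and
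\[
\nabla\env(x)=\gamma^{-1}J(R(x))-\nabla^2f(x)R(x).
\]
The first term is $\nu$-H\"older continuous by Lemma~\ref{lem:J}. The second is a product of two bounded $\mu$-H\"older continuous maps, so it is $\mu$-H\"older continuous.
\end{proof}

This completes the proof of the main theorem.

\begin{remark}[Comparison with the original statement]
Since $\nu/2\le\nu$ and $\min\{\mu,\nu^2/2\}\le\min\{\mu,\nu\}$, Theorems~\ref{th:T} and~\ref{th:main} imply \cite[Theorems~30 and~31]{KA}. The proof in \cite{KA} requires $\gamma pM<2^{-p}$ and $\gamma L_\nu<\frac12$, and also $\gamma\rho<1$ when $p=2$. Every such $\gamma$ is below the threshold \eqref{eq:gbar}.

The gain in the orders has the same cause as the gain in length. In \cite{KA}, the mixed terms are estimated using the size of the neighborhood, which leads to $\norm{\Delta y}^2\le c\norm{\Delta x}^\nu$. With \eqref{eq:J}, every term keeps a factor $\norm{\Delta y}$, so we divide by it instead of taking a square root.
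\end{remark}

For completeness, we also derive the converse of Lemma~\ref{lem:grad}, which is \cite[Theorem~28(a)]{KA}. Recall that $g$ is \emph{high-order prox-bounded} if $g+c\norm{\cdot-x_0}^p$ is bounded below for some $c>0$ and $x_0\in\R^n$. Assumption~\ref{ass:ref} is not needed here.

\begin{proposition}[Necessity of single-valuedness]\label{prop:conv}
Let $g$ be high-order prox-bounded, let $r>0$, and let $f$ be $\mathcal C^2$ on a neighborhood of the closure of $V:=\B(0;r)$. For all sufficiently small $\gamma>0$, if $\env\in\mathcal C^1(V)$, then $T$ is single-valued and continuous on $V$.
\end{proposition}

\begin{proof}
By prox-boundedness and Fact~\ref{fact:desc}, there is $K>0$ such that $\varphi(y)\ge-K(1+\norm{x-y}^p)$ for all $x\in V$ and $y\in\R^n$. Fix $z$ with $g(z)<+\infty$. If $x\in V$ and $\Psi(x,y)\le\Psi(x,z)$, then \eqref{eq:sandwich} gives
\[
(a-K)\norm{x-y}^p\le K+\varphi(z)+b(r+\norm z)^p.
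\]
As $\gamma\downarrow0$, we have $a\to\infty$ and $b/a\to1$. Hence, for small $\gamma$, all such pairs satisfy $\norm{x-y}\le D:=r+\norm z+1$. As in Lemma~\ref{lem:loc}, $T(x)$ is then a nonempty subset of $B_x:=\{y:\norm{x-y}\le D\}$.

By \eqref{eq:J}, $\norm{J(u)-J(v)}\ge\nu D^{\nu-1}\norm{u-v}$ whenever $\norm u,\norm v\le D$. Thus $G(x,\cdot)$ is injective on $B_x$ for every $x\in V$, once $\gamma\sup_V\norm{\nabla^2f}<\nu D^{\nu-1}$.

Now let $\env\in\mathcal C^1(V)$ and $x\in V$. For $y\in T(x)$, the nonnegative function $\Psi(\cdot,y)-\env$ vanishes at $x$, so $G(x,y)=\nabla\env(x)$. This equation has at most one solution in $B_x$, so $T(x)$ is a singleton. If $x^k\to x$, then by continuity every cluster point of the bounded sequence $T(x^k)$ lies in $B_x$ and solves the same equation. Hence $T(x^k)\to T(x)$.
\end{proof}

We end by showing that the orders in Theorems~\ref{th:T} and~\ref{th:main} are optimal, even for convex functions of one variable.

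\begin{example}[Optimality of the H\"older orders]\label{ex:sharp}
Let $d(x)$ be the distance from $x\in\R$ to the set $(-\infty,0]\cup\{2^{-k}:k\ge1\}\cup[1,\infty)$. For $\alpha\in(0,1]$, the function $d^\alpha$ is $\alpha$-H\"older continuous and vanishes outside $(0,1)$. At each point $s=2^{-k}$, we have $d(s+t)=t$ for small $t\ge0$, and every neighborhood of $0$ contains such a point. In both cases below, $g$ is convex, $-f'(0)=0\in\partial g(0)$, and $\varphi\ge\varphi(0)=0$. Thus Assumption~\ref{ass:ref} holds. Let $\gamma>0$ be arbitrary.
\begin{enumerate}
\item Let $\nu<1$, $g=0$, $f(0)=0$, and $f'(x)=\max\{x,0\}^\nu+d(x)^\nu$. Then $f'$ is $\nu$-H\"older continuous, and $T(x)=x-(\gamma f'(x))^{1/\nu}$. As $t\downarrow0$,
\[
T(s+t)-T(s)=-\nu^{-1}\gamma^{1/\nu}s^{1-\nu}\,t^\nu+o(t^\nu).
\]
So $T$ has no H\"older order greater than $\nu$ on any neighborhood of $0$.

\item Let $g$ be the indicator function of $\{0\}$, and let $f(0)=f'(0)=0$ and $f''=d^\mu$. Then $f'$ is bounded and Lipschitz continuous, hence $\nu$-H\"older continuous on $\R$. Here $T\equiv0$ and $(\env)'(x)=\gamma^{-1}J(x)-x\,d(x)^\mu$. As $t\downarrow0$,
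\[
(\env)'(0)-(\env)'(-t)=\gamma^{-1}t^\nu,\qquad(\env)'(s+t)-(\env)'(s)=-s\,t^\mu+O(t).
\]
The first relation excludes orders above $\nu$. When $\mu<1$, the second excludes orders above $\mu$. So $(\env)'$ has no H\"older order greater than $\min\{\mu,\nu\}$ on any neighborhood of $0$.
\end{enumerate}
\end{example}

\section{Conclusion}\label{sec:concl}

The local smoothness of HiFBE follows from two elementary estimates. The bounds \eqref{eq:sandwich} place the minimizers in the region where prox-regularity applies. Inequality \eqref{eq:J} then allows two minimizers to be compared as in the quadratic case. This proves the theorem of Kabgani and Ahookhosh under its original hypotheses and with the optimal H\"older orders. The argument uses $p\le2$, which is the whole range of that theorem.

\end{document}
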